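# A one-block descent proof of the penalty bound for bilinear factorization of semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite program (SDP) in a matrix $Z$ can be replaced by a biconvex problem, by writing $Z=XY^\top$ and adding the penalty $\frac{\gamma}{2}\|X-Y\|_F^2$. Under $L$-smoothness and $\sigma$-strong biconvexity, Hu proved that every stationary point has $X=Y$ once $\gamma>\frac14(L-\sigma)_+$. We give a simpler proof, based on one observation: minimizing over a single factor decreases the Burer-Monteiro objective. At a stationary point each factor is obtained from the other in this way, so the factors coincide. The proof is one short chain of inequalities in one block of variables. It uses half as many estimates as the original, and it gives the improved and sharp bound $\gamma>\frac L4-\sigma$.

## 1 Introduction

Let $\ell$ be a differentiable convex function on $\mathbb R^{n\times n}$, and let $\mathbb S_n^+$ be the cone of symmetric positive semidefinite matrices. Our starting point is the SDP

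$$\min_{Z\in\mathbb S_n^+}\ \ell(Z).\tag{1}$$

The factorization of [Burer and Monteiro, 2003] removes the cone constraint and leads to

$$\min_{X\in\mathbb R^{n\times r}}\ g(X)=\ell(XX^\top).\tag{2}$$

Problem (2) is nonconvex in general. To recover convexity in blocks, [Hu, 2018] uses two factors $X,Y$ and penalizes their difference with a weight $\gamma$. Theorem 1 of that paper, its main result, says that a finite weight forces $X=Y$ at every stationary point. The bound appears as $\gamma>\frac12(L-\sigma)_+$ in the statement, and in the stronger form $\gamma>\frac14(L-\sigma)_+$ in the abstract and the proof. We prove a theorem that contains both.

### 1.1 Related Work

The closest work is the proof in [Hu, 2018, Appendix A.2], the simplest we know for a bound in terms of $L$ and $\sigma$. It estimates each of the two blocks twice, adds the results, and bounds a difference quotient of $\nabla g$. We keep its hypotheses and its idea of comparing the pair $(X,Y)$ with a pair of equal factors. Exactness for a sufficiently large penalty is also shown in [Hu and Kwok, 2019], whose proof we have not compared with ours.

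A second line of work gives spectral conditions at the stationary point. Examples are [Li et al., 2023] for symmetric nonnegative factorization and [Yang et al., 2026] for regularized least squares. For convex losses invariant under transposition, [Hu, 2026] recalls and refines the condition that $2\gamma$ exceed the largest eigenvalue of the symmetric part of $\nabla\ell(XY^\top)$. That argument subtracts the two stationarity equations, compares the gradients at $XY^\top$ and $YX^\top$, and applies a Rayleigh bound. A further estimate of the eigenvalue would be needed to reach a bound in $L$ and $\sigma$.

The estimate we use is of a standard kind. In successive convex approximation, minimizing a strongly convex model with the correct gradient gives a descent direction [Scutari et al., 2014]. One-sided factor updates are also studied as search directions for (2) in [Hu, 2026]. Our contribution is to notice that this estimate alone proves the penalty theorem. No result from these papers is needed in our proofs.

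### 1.2 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|=\|A\|_F$ and $t_+=\max\{t,0\}$. The gradients of a function with respect to its first and second matrix arguments are $\nabla_1$ and $\nabla_2$.

## 2 Problem Formulation

### 2.1 Motivation

Take a linear loss $\ell(Z)=\langle C,Z\rangle$ with $C$ symmetric. For fixed $X$, the minimizer of $\ell(XY^\top)+\frac\gamma2\|X-Y\|^2$ is

$$Y=X-\frac1{2\gamma}\nabla g(X).$$

This is a gradient step for (2). A nonzero gradient step strictly decreases an $L$-smooth function when the stepsize is below $2/L$, which here means $\gamma>L/4$. At a stationary pair, the step takes $X$ to $Y$ and also takes $Y$ to $X$. Starting from the factor with the smaller value of $g$, no decrease is possible, so the step is zero. We will see that the same reasoning works for a general loss.

### 2.2 Problem Formulation

For $\gamma>0$, the biconvex surrogate is

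$$\min_{X,Y\in\mathbb R^{n\times r}}\ F(X,Y)=f(X,Y)+\frac\gamma2\|X-Y\|^2,\tag{3}$$

where

$$f(X,Y)=\ell(XY^\top)\qquad\text{or}\qquad f(X,Y)=\ell(YX^\top).\tag{4}$$

A pair $(X,Y)$ is *stationary* if $\nabla_1F(X,Y)=\nabla_2F(X,Y)=0$.

### 2.3 Contributions

1. We prove the penalty theorem by a single descent estimate in one block (Appendix A.1).
2. The same proof lowers the bound to $\gamma>L/4-\sigma$, which is sharp. It needs no coercivity, and it uses the other hypotheses only at the two factors.
3. The estimate also shows that exact alternating minimization of (3) is a descent method for (2).

## 3 Proposed Argument

### 3.1 Biconvex Penalty

We state the hypotheses on an arbitrary set $\Omega\subseteq\mathbb R^{n\times r}$. The setting of [Hu, 2018] is $\Omega=\mathbb R^{n\times r}$.

**Assumption 1.** There are constants $L,\sigma\ge0$ such that the following hold for all $U,V,W\in\Omega$.

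1) *Smoothness:*

$$g(V)-g(U)\le\langle\nabla g(U),V-U\rangle+\frac L2\|V-U\|^2.\tag{5}$$

2) *Strong biconvexity:* for $\phi=f(\cdot,W)$ and for $\phi=f(W,\cdot)$,

$$\phi(V)-\phi(U)\ge\langle\nabla\phi(U),V-U\rangle+\frac\sigma2\|V-U\|^2.\tag{6}$$

3) *Symmetry at equal factors:*

$$\nabla g(U)=2\nabla_1f(U,U)=2\nabla_2f(U,U).\tag{7}$$

These are, respectively, relations (5), (7)–(8) and (9) of [Hu, 2018], and the original proof uses all of them. Adding (6) to its copy with $U$ and $V$ exchanged gives the usual gradient form of strong convexity,

$$\langle\nabla\phi(U),V-U\rangle\le\langle\nabla\phi(V),V-U\rangle-\sigma\|V-U\|^2.\tag{8}$$

**Remark 1.** Identity (7) is taken as a standing fact in [Hu, 2018]. It is the chain rule under the usual convention that $G=\nabla\ell(UU^\top)$ is symmetric. Indeed, the partial gradients of $f$ at $(U,U)$ are $GU$ and $G^\top U$, and their sum is $\nabla g(U)$. The convention holds whenever $\ell(Z)=\ell(Z^\top)$. This can be arranged by using $\ell((Z+Z^\top)/2)$, which changes neither (1) nor (2). We list (7) explicitly because it cannot be omitted (Proposition 1).

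### 3.2 The Theoretical Bound

**Theorem 1.** *Let Assumption 1 hold, and let $(X,Y)$ be a stationary point of (3) with $X,Y\in\Omega$. If $\gamma>\frac L4-\sigma$, then $X=Y$.*

Taking $\Omega=\mathbb R^{n\times r}$ gives both forms of Hu's theorem, because

$$\tfrac L4-\sigma\ \le\ \tfrac14(L-\sigma)_+\ \le\ \tfrac12(L-\sigma)_+ .$$

The link with (2), which is Corollary 1 of [Hu, 2018], follows under the new bound.

**Corollary 1.** *Under the hypotheses of Theorem 1, $X$ is a stationary point of (2). If $(X,Y)$ is also a local minimizer of (3), then $X$ is a local minimizer of (2).*

**Remark 2.** The freedom to choose $\Omega$ matters, because the global hypotheses are restrictive. Since $f(\cdot,0)$ is constant, they force $\sigma=0$. Also, (5) at $U=0$ gives $\ell(VV^\top)\le\ell(0)+\frac L2\operatorname{tr}(VV^\top)$. This is incompatible with the coercivity assumed in [Hu, 2018], read as $\ell(Z)/\|Z\|\to\infty$.

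Our proof relies on neither of these degeneracies. If $\ell$ is convex, $C^2$ and invariant under transposition, then Assumption 1 holds on every bounded $\Omega$, with $\sigma=0$ and some finite $L$. If $\ell$ is moreover $m$-strongly convex, one can take $\sigma=m\inf_{W\in\Omega}\lambda_{\min}(W^\top W)$.

The next proposition shows the limits of Theorem 1. It is not used in the proof of the theorem.

**Proposition 1.** *Fix $\gamma>0$.*

*(i) For every $\sigma\ge0$, there are a convex loss and a set $\Omega$ satisfying Assumption 1 with $\gamma=L/4-\sigma$, such that (3) has a stationary point with unequal factors in $\Omega$. For $\sigma=0$, the set $\Omega$ can be the whole space.*

*(ii) Without (7), unequal stationary factors can occur with $\sigma=0$ and $L/\gamma$ arbitrarily small.*

### 3.3 Comparison of the Proofs

The table counts the uses of each hypothesis in the two calculations. A gradient inequality such as (8) counts as two uses in either proof.

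| | [Hu, 2018, A.2] | Appendix A.1 |
|---|---|---|
| Stationarity equations | 2 | 1 |
| Smoothness (5) | 2 | 1 |
| Convexity or strong convexity (6) | 4 | 2 |
| Identity (7) | 2 | 1 |
| Bound reached by the calculation | $L/4-\sigma/2$ | $L/4-\sigma$ |

The saving comes from ordering the factors by their values of $g$. The order tells us which block to examine, and the inequality $g(X)\le g(Y)$ replaces every estimate for the other block.

## 4 Application

Exact alternating minimization of (3) starts from $Y_0$ and computes

$$X_k=\arg\min_XF(X,Y_{k-1}),\qquad Y_k=\arg\min_YF(X_k,Y).$$

By construction these steps do not increase $F$. The estimate that proves Theorem 1 shows that they do not increase $g$ either.

**Proposition 2.** *Let Assumption 1 hold on a set $\Omega$ containing the iterates, and suppose that $\delta=2(\gamma+\sigma-L/4)>0$. Then, for $k\ge1$,*

$$g(X_k)\le g(Y_{k-1})-\delta\|X_k-Y_{k-1}\|^2,\qquad g(Y_k)\le g(X_k)-\delta\|Y_k-X_k\|^2.$$

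*In particular, if $g$ is bounded below on $\Omega$, then*

$$\sum_{k\ge1}\|X_k-Y_k\|^2\le\frac{g(Y_0)-\inf_\Omega g}{\delta}.$$

## 5 Conclusion

When $\gamma>L/4-\sigma$, minimizing the biconvex surrogate over one factor is a descent step for the Burer-Monteiro objective. A stationary point with unequal factors would be a cycle of two such steps, which is impossible. This proves the penalty theorem, and it identifies the constant $\frac14$ with the classical stepsize limit $2/L$ of gradient descent.

## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* The hypotheses are unchanged when the two blocks exchange roles, so we may assume $g(X)\le g(Y)$. Put $D=Y-X$. Stationarity in the second block says that $\nabla_2f(X,Y)=-\gamma D$. Hence

$$
\begin{aligned}
g(Y)-g(X)&\le 2\langle\nabla_2f(X,X),D\rangle+\tfrac L2\|D\|^2 &&\text{by (5) and (7)}\\
&\le 2\langle\nabla_2f(X,Y),D\rangle+\left(\tfrac L2-2\sigma\right)\|D\|^2 &&\text{by (8) for }f(X,\cdot)\\
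&=-2\left(\gamma+\sigma-\tfrac L4\right)\|D\|^2 .
\end{aligned}\tag{9}
$$

The left side is nonnegative and $\gamma+\sigma>L/4$, so $D=0$. $\square$

### A.2 Proof of Corollary 1

*Proof.* By Theorem 1, $X=Y$. Then (7) gives $\nabla g(X)=2\nabla_2f(X,X)=2\nabla_2F(X,X)=0$. The second claim holds because $g(U)=F(U,U)$ for every $U$. $\square$

### A.3 Proof of Proposition 1

*Proof.* (i) Take $n=r=1$, $\Omega=\{1,-1\}$, $L=4(\gamma+\sigma)$ and

$$\ell(z)=\tfrac\sigma2z^2+(\sigma+2\gamma)z.$$

The function $g$ is even and $g'(\pm1)=\pm L$, so (5) holds on $\Omega$ with equality. The functions $f(\cdot,\pm1)$ and $f(\pm1,\cdot)$ have second derivative $\sigma$, which gives (6). Identity (7) holds because $f(x,y)=f(y,x)$.

Since $\ell'(-1)=2\gamma$, both partial derivatives

$$\ell'(xy)\,y+\gamma(x-y),\qquad \ell'(xy)\,x+\gamma(y-x)$$

vanish at $(x,y)=(1,-1)$. If $\sigma=0$, then $f(x,y)=2\gamma xy$ and $g(x)=2\gamma x^2$, so Assumption 1 holds on all of $\mathbb R$.

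(ii) Take $n=2$ and $r=1$, and let $Q$ be the rotation through an angle $\theta\in(0,\pi)$. Set $\ell(Z)=\gamma\langle I-Q,Z\rangle$ and $f(x,y)=\ell(xy^\top)$. Expanding gives

$$F(x,y)=\tfrac\gamma2\|x-Qy\|^2,\qquad g(x)=\gamma(1-\cos\theta)\|x\|^2.$$

Thus (5) and (6) hold everywhere with $\sigma=0$ and $L=2\gamma(1-\cos\theta)$, and $L/\gamma\to0$ as $\theta\to0$. Every pair $(Qy,y)$ with $y\ne0$ is stationary and has unequal factors.

If a coercive loss is wanted, add $(\|Z\|-1)_+^2$ to $\ell$ and take $\Omega$ to be the open unit ball. This leaves $F$ unchanged on $\Omega\times\Omega$. $\square$

### A.4 Proof of Proposition 2

*Proof.* The chain (9) uses only Assumption 1 and the equation $\nabla_2F(X,Y)=0$. Applied to $(X_k,Y_k)$, it gives the second inequality. Applied to $(X_k,Y_{k-1})$ with the roles of the blocks exchanged, it gives the first. Summing both over $k$ gives the last claim. $\square$
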